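# FORESIGHT AND AGREEMENT:

Claude

*Autonomous unpublished manuscript*

## Learning the truth while remembering only marginal beliefs

**Abstract**

An agent who stores only marginal beliefs must rebuild a joint distribution before applying Bayes' rule. If she multiplies her marginals, she can become certain of a false state. We show that the same memory suffices to learn the truth. Multiplication maximizes current entropy. We let the agent maximize the sum of current and future entropy, with discount factor $\delta$. Under an identification condition that holds generically in the additive bandit model, there is a sharp threshold. For every $\delta<1$, every false state that fits the data better than its neighbors attracts beliefs. At $\delta=1$, the agent learns every state from every interior prior, and her expected lifetime log loss is finite. This reconstruction depends on the signal distributions. Among reconstructions that do not, every rule with regular tails fails on an open set of models, but one irregular rule learns in every identified model from almost every prior.

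**Keywords:** Marginal beliefs, consistency, disagreement, bounded memory, maximum entropy, copulas.

**JEL classification:** C11, D81, D83.

# 1 Introduction

People who read the same evidence can end up certain of opposite conclusions. Loh and Phelan (2017) explain this by a limit on memory. A joint distribution over many variables is too large to keep, so their agent keeps one marginal belief for each variable and multiplies these whenever she needs a joint prior. She may converge to a false state even though her model is correct and the data identify the truth. Loh and Phelan show that this failure extends to every reconstruction within a bounded factor of the product, and they ask how such learning processes might be modified. Does the error come from what the agent has forgotten, or from how she fills the gap? We show that she can avoid it without remembering anything more.

Take their example of two bandit arms, of which only the total payoff is observed. The first arm is bad and the second is good, but the agent is nearly sure of the reverse. If she gives probability $\epsilon$ to being wrong about each arm, multiplication gives probability $\epsilon^2$ to being wrong about both. She therefore compares her view mainly with "both good" and "both bad." When these fit the data worse than her view does, her confidence grows. Her memory, however, is equally compatible with probability $\epsilon$ on the truth. The difficulty is to choose a correlation that protects her against every possible truth at once.

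Our main result is that she should choose the correlation that is worst for her own learning. The product of the marginals is the compatible distribution with the greatest entropy today. A farsighted agent also counts the entropy that she will face after updating and forgetting again. With weight $\delta$ on the future, this gives a continuous, stationary rule $\Psi_\delta$, and $\Psi_0$ is multiplication. We prove that her pessimistic assessment of her own losses bounds her actual expected losses, whatever the true joint distribution may be. When $\delta=1$ and no correlation can silence the data, this bound is finite and she learns the truth (Proposition 1). For every $\delta<1$, all the false attractors found by Loh and Phelan survive (Proposition 2).

The farsighted rule uses the signal distributions, which the agent already needs for Bayes' rule. We also ask whether a single rule can serve all models. Such a rule must oscillate forever among extreme correlations, so no rule written with finitely many elementary formulas can do so (Proposition 3). Nevertheless, such a rule exists (Proposition 4).

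Section 2 gives the model and the results, and applies them to the two-arm example. Section 3 discusses their implications and limits, and Section 4 concludes. All proofs are in the Appendix.

## Related Literature

The closest paper is Loh and Phelan (2017), whose model we adopt. Their consistency result concerns a state that is extreme in a monotone likelihood ratio order. Ours covers all states simultaneously. Other economic models of missing or misperceived correlation include Levy and Razin (2022) and Ellis and Spiegler (2026).

In statistics, updating with multiplied marginals is a form of assumed density filtering (see Manoel et al., 2017). Boyen and Koller (1998) bound its error when the hidden state mixes over time, which a fixed state does not. Chen and Ryzhov (2020) prove consistency for several specific moment-matching schemes. We know of no earlier reconstruction from marginals that is consistent in the generality obtained here.

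Several of our tools are borrowed. The link between maximum entropy and worst-case log loss is due to Topsøe (1979) and Grünwald and Dawid (2004), and Ziebart et al. (2010) give a sequential version. The recursive worst case follows Epstein and Schneider (2003). Aumann and Maschler (1995) turn slopes of a concave value function into state-by-state guarantees, and Foster et al. (2018) use Bellman functions to design learners with compressed memory. Our contribution is to show that the least favorable distribution can itself serve as the prior in Bayes' rule, and that it then protects states to which it gives almost no weight. We use small powers of beliefs as supermartingales, as Frick et al. (2023) do. Finally, Proposition 4 tests hypotheses at growing scales, as in Cover (1969). Unlike Cover's learner, our agent has no clock, and only Bayes' rule writes to her memory.

# 2 Main Model

## 2.1 Setup

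The state lies in a finite set $\Theta=\prod_{i=1}^d\Theta_i$, where $d\ge2$ and each $|\Theta_i|\ge2$. In state $a$, signals $y_1,y_2,\dots\in Y$ are i.i.d. with positive density $f_a$, and we write $\Pr_a$ and $\mathbb E_a$ accordingly. The family $(f_s)_{s\in\Theta}$ is the *model*. It is *identified* if its distributions are distinct. Like Loh and Phelan, we assume that $f_s/f_{s'}\le\beta$ for all $s,s'$ and some $\beta>1$.

A *value* is a pair $v=(i,t_i)$ with $t_i\in\Theta_i$. There are $D=\sum_i|\Theta_i|$ values, and we write $v\in s$ if $s_i=t_i$. Let $e(s)\in\{0,1\}^D$ indicate the values of $s$, and let $e(\mu)=\sum_s\mu(s)e(s)$ be the marginals of a distribution $\mu$. The agent's memory is a vector $W$ of marginals, with entries $W(v)=W^i(t_i)$. It is *interior* if all entries are positive. Its set of *couplings* is $\Gamma(W)=\{\mu\in\Delta(\Theta):e(\mu)=W\}$.

A *rule* is a Borel map $\Psi$ with $\Psi(W)\in\Gamma(W)$. The agent reconstructs, applies Bayes' rule, and retains the marginals:

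$$\mu_n=\Psi(W_n),\qquad W_{n+1}=B(\mu_n,y_{n+1}),\qquad B(\mu,y)=\frac{\sum_s\mu(s)f_s(y)e(s)}{f_\mu(y)},\tag{1}$$

where $f_\mu=\sum_s\mu(s)f_s$. Each entry of $W_n$ changes by a factor in $[1/\beta,\beta]$ per period, so interior beliefs stay interior. We write $\mathbb E_\mu$ for expectation over $y\sim f_\mu$. Note that $\mathbb E_\mu B(\mu,y)=e(\mu)$.

Our identification condition says that the signal teaches the agent something about her marginals under every coupling. Define

$$G(W)=\sum_v\sqrt{W(v)(1-W(v))},\qquad \rho=\sup_{\mu}\frac{\mathbb E_\mu G(B(\mu,y))}{G(e(\mu))},\tag{2}$$

where the supremum excludes point masses. Since $G$ is concave, $\rho\le1$. The model is *robustly identified* if $\rho<1$.

**Lemma 1.** *The model is robustly identified if some integrable statistic $T:Y\to\mathbb R^D$ satisfies*

$$\langle e(s)-e(s'),\,\mathbb E_sT-\mathbb E_{s'}T\rangle>0\quad\text{for all }s\ne s'.$$

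*Such a statistic exists in each of the following cases.*

*(a) The densities $f_s$ are linearly independent.*

*(b) The signal is a sum of $d$ arm payoffs, the mean of arm $i$ depends only on $s_i$, and the means $\mathbb E_sy$ are distinct.*

*(c) Each signal is a block of a fixed, sufficiently large number of draws from an identified model.*

Case (b) covers the bandit with any number of arms and generic mean payoffs, although its signal is one-dimensional.

## 2.2 Farsighted Reconstruction

Let $H$ denote Shannon entropy, and consider the Bellman equation

$$U(W)=\max_{\mu\in\Gamma(W)}\Big\{H(\mu)+\delta\,\mathbb E_\mu U(B(\mu,y))\Big\}.\tag{3}$$

Suppose that the agent announces a joint distribution each period and is scored by log loss. Against $\mu$, her least expected loss is $H(\mu)$. Thus (3) describes an agent who guards against the worst coupling and anticipates that she will forget again.

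**Lemma 2.** *For $0\le\delta<1/\rho$, equation (3) has a unique continuous solution $U_\delta$ bounded in absolute value by a multiple of $G$. It is concave, and $0\le U_\delta\le G/(1-\delta\rho)$. The maximizer $\Psi_\delta(W)$ is unique and continuous in $W$, and $\Psi_0(W)$ is the product of the marginals.*

In a robustly identified model this range includes $\delta=1$ and some $\delta>1$.

## 2.3 Results on Consistency

### Consistent Learning

**Proposition 1 (Consistency).** *Let $0<\delta<1/\rho$, and let the agent use $\Psi_\delta$ from an interior prior $W_0$. For every $\pi\in\Gamma(W_0)$,*

$$\sum_a\pi(a)\,\mathbb E_a\left[\sum_{n=0}^\infty\delta^n\log\frac1{\mu_n(a)}\right]\le U_\delta(W_0).\tag{4}$$

*Consequently, for every true state $a$,*

$$\mathbb E_a\left[\sum_{n=0}^\infty\delta^n\log\frac1{\mu_n(a)}\right]\le\frac{G(W_0)}{(1-\delta\rho)\min_iW_0^i(a_i)}.\tag{5}$$

*If the model is robustly identified and $1\le\delta<1/\rho$, then $\delta^n(1-\mu_n(a))\to0$ and $W_n\to e(a)$ almost surely.*

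The two sides of (4) are computed under different laws. On the right, signals come from the agent's own reconstructions. On the left, they come from a fixed true state.

The link is the effect on $U_\delta$ of adding a little mass at $e(a)$ to her marginals. One feasible response in (3) is to put all the added mass on $a$. This produces the log loss of state $a$ today, and it carries the added mass forward under the *true* density $f_a$. Because the reconstruction is a maximizer, the effect on $U_\delta$ is at least as large as this response delivers. The slope of $U_\delta$ toward $a$ therefore pays for all future losses in state $a$.

The bound (5) depends on the smallest marginal probability of the truth, rather than on the product of these probabilities. With uniform marginals and $k$ values per coordinate, it is at most $dk^{3/2}/(1-\delta\rho)$, although there are $k^d$ states. Choosing $\delta>1$ gives exponential convergence.

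### Inconsistent Learning

Fix the true state $a$. Call $t$ a *local best fit* if $\mathrm{KL}(f_a\|f_t)<\mathrm{KL}(f_a\|f_s)$ for every $s$ that differs from $t$ in exactly one coordinate. Loh and Phelan's condition (7) implies this. Call $t$ *locally attracting* if $\Pr_a(W_n\to e(t))\to1$ as the interior prior $W_0$ tends to $e(t)$.

**Proposition 2 (The threshold is sharp).**

*(i) For every $0\le\delta<1$, every local best fit is locally attracting under $\Psi_\delta$.*

*(ii) In a robustly identified model, the truth is locally attracting under every rule. From any fixed interior prior, the probability of learning the truth under $\Psi_\delta$ tends to one as $\delta\uparrow1$.*

Suppose that the agent's total doubt about $t$ is $\epsilon$. Giving probability of order $\epsilon$ to multiple simultaneous errors sacrifices entropy of order $\epsilon\log(1/\epsilon)$. With any discounting, the most she can gain in (3) from slower learning is of order $\epsilon$. She therefore keeps comparing $t$ with its neighbors alone.

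Propositions 1 and 2 immediately give the following.

**Corollary 1.** *Suppose that the model is robustly identified and has a false local best fit. Two agents use $\Psi_\delta$ and see the same signals. If $\delta<1$, there are open sets of priors from which, with probability arbitrarily close to one, they become certain of different states. If $1\le\delta<1/\rho$, both learn the truth almost surely from any interior priors.*

### Rules That Do Not Depend on the Model

We now require one rule to serve all models. Fix a state $t$ and list the values not in $t$, in any order, as $v_1,\dots,v_h$. Near $e(t)$, the numbers $x_j=-\log W(v_j)$ are coordinates for interior beliefs. Let $\mathcal C$ be a nonempty open cone in $\{0<x_1<\dots<x_h\}$, so that $v_h$ is the least likely value. A rule *underweights* a state $a\ni v_h$ in $\mathcal C$ if, for some $\eta>0$,

$$\Psi(W)(a)\le(1-\eta)W(v_h)\quad\text{whenever }x\in\mathcal C\text{ and }x_1\text{ is large.}\tag{6}$$

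**Proposition 3 (Regular rules fail).** *Suppose that $\Psi$ underweights $a$ in some cone, and let $Y$ be any finite set with at least two elements. There is a nonempty open set of models with the following property. When $a$ is true, there are nonempty open sets of priors from which $W_n\to e(t)$ with probability arbitrarily close to one.*

*A rule underweights some state in some cone if any of the following holds.*

*(a) It is bounded by a constant multiple of the product of the marginals.*

*(b) Its conditional distribution given $v_h$ converges as $x_1\to\infty$ in some cone.*

*(c) It is definable in an o-minimal expansion of the real exponential field.*

Case (a) includes Loh and Phelan's class. By Wilkie (1996), case (c) includes every rule given by finitely many arithmetic operations, exponentials, logarithms, case distinctions and optimizations.

A rule that works in all models must therefore, conditional on the least likely value, become nearly certain of each compatible state again and again, in every cone. We construct such a rule.

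For each state $a$, fix an order on each $\Theta_i$ that puts $a_i$ first. Let $\Lambda_a(W)$ be the comonotone coupling for these orders, obtained by applying all $d$ quantile functions to one uniform random variable. It gives $a$ the largest feasible probability, $\min_iW^i(a_i)$.

For interior $W$, let $R(W)=-\log\min_vW(v)$. If some $|\Theta_i|\ge3$, let $Z=R$. If all coordinates are binary, let $\bar s$ be the state opposite to $s$, and call the segments $[e(s),e(\bar s)]$ *diagonals*. In that case, let $Z(W)$ be the maximum of $R(W)$ and the numbers $-\log\operatorname{dist}_\infty(W,\ell)$, over diagonals $\ell$ that do not contain $W$.

Set $r_0=0$ and $r_{k+1}=\exp(\exp r_k)$, and let $a^0,a^1,\dots$ cycle through $\Theta$. Define

$$\Psi^*(W)=\Lambda_{a^k}(W)\quad\text{if }r_k\le Z(W)<r_{k+1},\tag{7}$$

with one exception in the binary case. If $W$ lies on the diagonal through $e(a^k)$, reverse the first coordinate of $a^k$ before applying (7). At noninterior beliefs, which are never visited, use the product.

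**Proposition 4 (A universal rule).** *In every identified model and every true state $a$, the rule $\Psi^*$ gives $W_n\to e(a)$ almost surely in each of the following cases.*

*(i) Some coordinate has at least three values, and the prior is interior.*

*(ii) All coordinates are binary, and the prior lies outside a Lebesgue-null set that may depend on the model.*

*(iii) All coordinates are binary, $Y$ is finite, and the signal probabilities and the interior prior are rational.*

The agent uses her own confidence as a clock. Each time it reaches a new scale, she gives a different state the benefit of the doubt.

## 2.4 A 2x2 Model

Return to two Bernoulli arms. Their success probabilities are $p_H>p_L$ and $q_H>q_L$, all in $(0,1)$, and $y\in\{0,1,2\}$ counts successes. If $(p_H,p_L)=(q_H,q_L)$, the states $(1,0)$ and $(0,1)$ are indistinguishable even to a full Bayesian. This is the only obstacle to learning.

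**Corollary 2.** *If $(p_H,p_L)\ne(q_H,q_L)$, the model is robustly identified, and $\Psi_1$ learns every state from every interior prior. If the parameters are also sufficiently close to a symmetric point and the truth is $(0,1)$, then $(1,0)$ is locally attracting under $\Psi_\delta$ for every $\delta<1$.*

Thus two stored numbers suffice in every identified version of the example, including those in which Loh and Phelan find polarization.

# 3 Discussion and Implications

## 3.1 Discussion

Our results concern memory for data. They do not make reconstruction cheap. The function $U_\delta$ can be computed before any signal arrives, but doing so is a large dynamic program. The rule $\Psi^*$ needs no such computation, but our argument gives only enormous bounds on its learning time. We also leave open whether the null set in Proposition 4(ii) can be removed.

Proposition 1 needs more than identification. Let $d=2$ and let states and signals be binary, with success probabilities $p_{01},p_{10}<c<p_{00},p_{11}$. Under the distribution $\mu(s)\propto1/|p_s-c|$, neither signal moves the marginals. This coupling can be repeated forever, so the undiscounted problem has infinite value. Proposition 4 still applies when the four probabilities are distinct.

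## 3.2 Information and Agreement

Loh and Phelan suggest that agents might reduce mislearning by processing several signals together. Blocks of fixed length multiply all Kullback–Leibler divergences by the same number. By Proposition 2, every false local best fit therefore remains attracting for an agent with $\delta<1$. By Lemma 1(c) and Proposition 1, sufficiently long blocks combined with $\delta=1$ give learning in every identified model, from every interior prior.

The results also distinguish two attitudes toward forgotten correlations. An agent who replaces them by independence can be polarized by common evidence. An agent who guards against them, and does not discount the cost of slow learning, reaches agreement in robustly identified models.

# 4 Conclusion

Remembering only marginal beliefs need not lead to error or disagreement. In robustly identified models, the maximum entropy principle that selects independence also selects a consistent rule once it counts the entire future. If the reconstruction cannot depend on the model, consistency remains possible, but only with a rule whose correlations never settle down.

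# References

AUMANN, R. J. AND M. MASCHLER (1995): *Repeated Games with Incomplete Information*, MIT Press.

BOYEN, X. AND D. KOLLER (1998): "Tractable inference for complex stochastic processes," *Uncertainty in Artificial Intelligence*.

CHEN, Y. AND I. O. RYZHOV (2020): "Consistency analysis of sequential learning under approximate Bayesian inference," *Operations Research*, 68, 295–307.

COVER, T. M. (1969): "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, 40, 828–835.

ELLIS, A. AND R. SPIEGLER (2026): "Limited belief propagation and contingent thinking," arXiv:2606.10681.

EPSTEIN, L. G. AND M. SCHNEIDER (2003): "Recursive multiple-priors," *Journal of Economic Theory*, 113, 1–31.

ESSEEN, C. G. (1968): "On the concentration function of a sum of independent random variables," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

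FOSTER, D. J., A. RAKHLIN, AND K. SRIDHARAN (2018): "Online learning: Sufficient statistics and the Burkholder method," arXiv:1803.07617.

FRICK, M., R. IIJIMA, AND Y. ISHII (2023): "Belief convergence under misspecified learning: A martingale approach," *Review of Economic Studies*, 90, 781–814.

GRÜNWALD, P. D. AND A. P. DAWID (2004): "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Annals of Statistics*, 32, 1367–1433.

LEVY, G. AND R. RAZIN (2022): "Combining forecasts in the presence of ambiguity over correlation structures," *Journal of Economic Theory*, 199.

LOH, I. AND G. PHELAN (2017): "Dimensionality and disagreement: Asymptotic belief divergence in response to common information," working paper, version of July 11.

MANOEL, A., F. KRZAKALA, E. W. TRAMEL, AND L. ZDEBOROVÁ (2017): "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.

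TOPSØE, F. (1979): "Information-theoretical optimization techniques," *Kybernetika*, 15, 8–27.

VAN DEN DRIES, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

WILKIE, A. J. (1996): "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, 9, 1051–1094.

ZIEBART, B. D., J. A. BAGNELL, AND A. K. DEY (2010): "Modeling interaction via the principle of maximum causal entropy," *International Conference on Machine Learning*.

# Appendices

# A Proofs

Given $\mu$, write $W=e(\mu)$, $W'=B(\mu,y)$ and $\gamma_v=\sqrt{W(v)(1-W(v))}$. Let $f_{\mu|v}$ and $f_{\mu|\neg v}$ be the signal densities conditional on $v\in s$ and on $v\notin s$. Let $\Delta_v$ be their total variation distance, with $\Delta_v=0$ if $\gamma_v=0$. Put

$$\epsilon_t(W)=\sum_{v\notin t}W(v),\qquad \mathcal H(W)=-\sum_vW(v)\log W(v).$$

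Every coupling satisfies $\mu(t)\ge1-\epsilon_t(W)$ and $H(\mu)\le\mathcal H(W)\le G(W)$. The last inequality follows from $-\log p\le(1-p)/\sqrt p$. Constants $c,C>0$ may depend on the model and may change from line to line.

**Lemma 3.** *If $\sum_v\gamma_v^2\Delta_v\ge\kappa\sum_v\gamma_v^2$ with $\kappa>0$, then $\mathbb E_\mu G(W')\le\big(1-\kappa^2/(2\sqrt D)\big)G(W)$.*

*Proof.* We may assume $\gamma\ne0$. Bayes' rule and the bound $\int\sqrt{fg}\le\sqrt{1-\mathrm{TV}(f,g)^2}$ give

$$\mathbb E_\mu G(W')=\sum_v\gamma_v\int\sqrt{f_{\mu|v}f_{\mu|\neg v}}\,dy\le G(W)-\tfrac12\sum_v\gamma_v\Delta_v^2.$$

By Cauchy–Schwarz,

$$\sum_v\gamma_v\Delta_v^2\ge\frac{(\sum_v\gamma_v^2\Delta_v)^2}{\sum_v\gamma_v^3}\ge\kappa^2\|\gamma\|_2\ge\frac{\kappa^2G(W)}{\sqrt D}.\qquad\square$$

**Lemma 4.** *Let $V\ge0$ be continuous, with an isolated zero at $e(t)$. Suppose that $\mathbb E_aV(W')\le\lambda V(W)$ for some $\lambda<1$ and all interior $W$ near $e(t)$. Then $t$ is locally attracting, uniformly over rules that satisfy this inequality on a common neighborhood.*

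*Proof.* Choose $\epsilon_0$ so small that the inequality holds on $\{\epsilon_t<\epsilon_0\}$ and $V$ has no other zero on $\{\epsilon_t\le\beta\epsilon_0\}$. Let $\tau$ be the first exit from $\{\epsilon_t<\epsilon_0\}$, and let $V_0>0$ be the minimum of $V$ on $\{\epsilon_0\le\epsilon_t\le\beta\epsilon_0\}$. The stopped process $V(W_{n\wedge\tau})$ is a supermartingale, so $\Pr_a(\tau<\infty)\le V(W_0)/V_0$. Also $\mathbb E_a\sum_{n<\tau}V(W_n)\le V(W_0)/(1-\lambda)$. Hence $W_n\to e(t)$ almost surely on $\{\tau=\infty\}$. $\square$

**Proof of Lemma 1.** There are finitely many strict inequalities, so we may truncate, shift and rescale $T$ to make its entries lie in $[0,1]$. For some $\kappa>0$,

$$\langle e(s)-e(s'),\mathbb E_sT-\mathbb E_{s'}T\rangle\ge\kappa\|e(s)-e(s')\|_2^2\quad\text{for all }s,s'.$$

Average over independent $s,s'\sim\mu$ and divide by two. The right side becomes $\kappa\sum_v\gamma_v^2$. The left side becomes

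$$\sum_v\gamma_v^2\int T_v\,(f_{\mu|v}-f_{\mu|\neg v})\,dy\le\sum_v\gamma_v^2\Delta_v.$$

Lemma 3 gives $\rho<1$.

In case (a), linear independence gives a bounded $T$ with $\mathbb E_sT=e(s)$. In case (b), write $\mathbb E_sy=\langle b,e(s)\rangle$ and take $T=yb$. The inner product is then $(\mathbb E_sy-\mathbb E_{s'}y)^2$. In case (c), take $T=e(\hat s)$, where $\hat s$ is the maximum likelihood estimate. Then $\mathbb E_sT\to e(s)$ as the block length grows. $\square$

**Proof of Lemma 2.** Let $\mathcal TU$ be the right side of (3). Consider the complete space of continuous functions with finite norm $\inf\{C:|U|\le CG\}$.

The correspondence $\Gamma$ is compact-valued with a closed graph. It is also lower hemicontinuous. Indeed, a coupling of $W$ can be turned into a coupling of $\hat W$ by changing each coordinate $i$ with probability $\mathrm{TV}(W^i,\hat W^i)$. The objective in (3) is continuous by dominated convergence, so $\mathcal TU$ is continuous by the maximum theorem. Since $H(\mu)\le G(W)$, definition (2) shows that $\mathcal T$ maps the space into itself and is a contraction of modulus $\delta\rho$. Its fixed point is $U_\delta=\lim_N\mathcal T^N0$, and the stated bounds follow by induction.

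Extend $U$ and $H$ homogeneously to nonnegative multiples of their arguments, so that $U(cW)=cU(W)$ and $H(c\mu)=cH(\mu)$. This preserves concavity. For a nonnegative measure $m$ on $\Theta$, the objective extends to

$$J(m)=H(m)+\delta\int U\Big(\sum_sm(s)f_s(y)e(s)\Big)\,dy.\tag{8}$$

If $U$ is concave, then $J$ is concave, and it is strictly concave on probability vectors. Maximizing subject to the linear constraint $e(m)=W$ preserves concavity. Thus $U_\delta$ is concave and the maximizer is unique, hence continuous. For $\delta=0$, the product maximizes entropy. $\square$

**Proof of Proposition 1.** Let $U$ be the homogeneous extension of $U_\delta$. It is nonnegative and superadditive. Define

$$S(W,a)=\lim_{\eta\downarrow0}\frac{U(W+\eta e(a))-U(W)}{\eta}\in[0,\infty].$$

The quotients are nonnegative by superadditivity, and they increase as $\eta\downarrow0$ by concavity.

Let $\mu=\Psi_\delta(W)$, and let $1_a$ be the unit mass at $a$. The measure $\mu+\eta1_a$ has marginals $W+\eta e(a)$. By homogeneity of the Bellman equation,

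$$U(W+\eta e(a))\ge J(\mu+\eta1_a),\qquad U(W)=J(\mu).$$

Subtract, divide by $\eta$, and let $\eta\downarrow0$. The entropy term in (8) contributes $-\log\mu(a)$. The argument of $U$ inside the integral is $f_\mu(y)B(\mu,y)+\eta f_a(y)e(a)$. By homogeneity, its difference quotient increases to $f_a(y)S(B(\mu,y),a)$. Monotone convergence gives

$$S(W,a)\ge\log\frac1{\mu(a)}+\delta\,\mathbb E_aS(B(\mu,y),a).\tag{9}$$

Iterating (9) and using $S\ge0$,

$$\mathbb E_a\sum_{n=0}^\infty\delta^n\log\frac1{\mu_n(a)}\le S(W_0,a).$$

For $\pi\in\Gamma(W_0)$, concavity gives

$$\sum_a\pi(a)U(W_0+\eta e(a))\le U(W_0+\eta W_0)=(1+\eta)U(W_0).$$

Hence $\sum_a\pi(a)S(W_0,a)\le U(W_0)$, which proves (4). Taking $\pi=\Lambda_a(W_0)$ and using Lemma 2 proves (5). The series in (5) is then almost surely finite. Since $1-p\le\log(1/p)$, the last assertion follows. $\square$

**Proof of Proposition 2.** (i) Let $t$ be a local best fit and write $\epsilon=\epsilon_t(W)$. We first show that $\Psi_\delta$ gives little weight to the set $M$ of states that differ from $t$ in at least two coordinates.

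For any coupling $\mu$ of an interior $W$, the difference $\mathcal H(W)-\mathbb E_\mu\mathcal H(W')$ is the sum over $i$ of the mutual information between coordinate $i$ and $y$. The $i$th term equals

$$\min_g\sum_{s_i\in\Theta_i}W^i(s_i)\,\mathrm{KL}(f_{\mu|(i,s_i)}\|g).$$

Taking $g=f_{\mu|(i,t_i)}$ gives

$$0\le\mathcal H(W)-\mathbb E_\mu\mathcal H(W')\le\epsilon\log\beta.\tag{10}$$

Use the product coupling repeatedly in (3). Its entropy is $\mathcal H$, and $\epsilon_t$ is a martingale under the agent's predictive law. By (10), the expected entropy after $n$ periods is at least $\mathcal H(W)-n\epsilon\log\beta$. Therefore

$$U_\delta(W)\ge\frac{\mathcal H(W)}{1-\delta}-C_\delta\epsilon,\qquad C_\delta=\frac{\delta\log\beta}{(1-\delta)^2}.$$

Induction on $\mathcal T^N0$, using the first inequality in (10), gives $U_\delta\le\mathcal H/(1-\delta)$. So $\mu=\Psi_\delta(W)$ satisfies $U_\delta(W)\le H(\mu)+\delta\mathcal H(W)/(1-\delta)$. Combining the two bounds,

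$$\mathrm{KL}(\mu\|\Psi_0(W))=\mathcal H(W)-H(\mu)\le C_\delta\epsilon.$$

Now $\Psi_0(W)(M)\le\epsilon^2$. For $\epsilon<1$, apply the inequality $\int\phi\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^\phi d\nu$ with $\nu=\Psi_0(W)$ and $\phi=1_M\log(1/\epsilon)$. It yields

$$\mu(M)\le\frac{(C_\delta+1)\epsilon}{\log(1/\epsilon)}=o(\epsilon).\tag{11}$$

For $v\notin t$, let $t^v$ be the neighbor of $t$ that contains $v$. Since $\mathbb E_a\log(f_{t^v}/f_t)<0$, there are $\alpha,\lambda\in(0,1)$ with $\mathbb E_a(f_{t^v}/f_t)^\alpha\le\lambda$ for all such $v$. By (1),

$$W'(v)\le\frac{W(v)f_{t^v}(y)/f_t(y)+\beta\mu(M)}{1-\epsilon}.$$

Let $V(W)=\sum_{v\notin t}W(v)^\alpha$, which is at least $\epsilon^\alpha$. Subadditivity of $x^\alpha$ and (11) give $\mathbb E_aV(W')\le(\lambda+o(1))V(W)$ as $\epsilon\to0$. Apply Lemma 4.

(ii) Since $f_a\le f_\mu/\mu(a)$, every rule satisfies

$$\mathbb E_aG(W')\le\frac{\rho\,G(W)}{1-\epsilon_a(W)}\quad\text{when }\epsilon_a(W)<1.\tag{12}$$

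By Lemma 4, the truth is locally attracting, uniformly over rules. For $\delta<1$, the right side of (5) is at most a constant $K$ independent of $\delta$. Some date $n(\delta)$ therefore has $\mathbb E_a\log(1/\mu_{n(\delta)}(a))\le(1-\delta)K$. Thus $W_{n(\delta)}\to e(a)$ in probability as $\delta\uparrow1$. The Markov property and uniform attraction finish the proof. $\square$

**Proof of Proposition 3.** Choose distinct positive distributions $f,g$ on $Y$, and let

$$b=\min_{\eta\le\alpha\le1}\mathrm{KL}(f\|(1-\alpha)f+\alpha g)>0.$$

Choose $u\in\mathcal C$, scaled so that $u_h<b$. Put $g_h=g$. For $j<h$, choose $g_j$ on the segment from $f$ to $g$ with $\mathrm{KL}(f\|g_j)=u_j$. Define a base model by $f_t=f_a=f$ and, for every other $s$, by $f_s=g_j$, where $j$ is the largest index with $v_j\in s$.

The increment of $x_j$ is $\log(f_\mu/f_{\mu|v_j})$. Let $x_1$ and all the gaps $x_{j+1}-x_j$ tend to infinity. Then $f_\mu\to f$. Also $f_{\mu|v_j}\to g_j$ for $j<h$, since any later value has conditional probability at most $\sum_{l>j}e^{x_j-x_l}$. If $x\in\mathcal C$, condition (6) gives $f_{\mu|v_h}=(1-\alpha)f+\alpha g$ with $\alpha\ge\eta$.

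Choose $\zeta>0$ so that the closed cube of radius $2\zeta$ around $u$ lies in $\mathcal C$. By uniform continuity, there are a neighborhood of the base model and a number $L$ such that, whenever $x_1$ and all gaps exceed $L$:

- for $j<h$, the expected increment of $x_j$ under $\Pr_a$ is within $\zeta$ of $u_j$;
- if also $x\in\mathcal C$, the expected increment of $x_h$ is at least $u_h$.

Fix a model in this neighborhood. For large $N$, put $z_j(n)=x_j(W_n)-(N+n)u_j$, and start in the open set where all $|z_j(0)|<1$. Let $M_j(n)$ be the martingale part of $z_j(n)$. Its increments are bounded. By Azuma's inequality, the event

$$|M_j(n)|\le\zeta(N+n)/2\quad\text{for all }j,n$$

has probability tending to one as $N\to\infty$. On this event we show by induction that

$$|z_j(n)|\le2\zeta(N+n)\ \ (j<h),\qquad z_h(n)\ge-2\zeta(N+n).\tag{13}$$

Suppose that (13) holds before date $n$. For large $N$, it keeps $x_1$ and all gaps above $L$. Hence $|z_j(n)|\le1+\zeta n+\zeta(N+n)/2$ for $j<h$, which suffices. If $z_h(n)\le0$, consider the current spell of nonpositive values of $z_h$. It began at a value at least $-C$, because increments are bounded. At each earlier date $n'$ in the spell, $x(W_{n'})/(N+n')$ lies in the cube, so $z_h$ has nonnegative drift. Thus $z_h(n)\ge-C-\zeta(N+n)$. This proves (13), which implies $W_n\to e(t)$.

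It remains to check the three cases. In (a), choose $a\ni v_h$ that also differs from $t$ in another coordinate. Then $\Psi(W)(a)/W(v_h)\to0$. In (b), at least two states contain $v_h$, so one has limiting conditional probability at most $1/2$.

In (c), fix $a\ni v_h$ and write $x=r(1,w)$ with $w\in\mathbb R^{h-1}$. The set $A$ of pairs $(w,r)$ at which $\Psi(W)(a)>W(v_h)/2$ is definable. Cell decomposition (van den Dries, 1998, Chapter 3) implies that every nonempty open set of $w$ contains a ball $O$ such that, for some $\bar r$, the set $O\times(\bar r,\infty)$ lies in $A$ or in its complement. In the second case, $a$ is underweighted in the cone generated by $\{1\}\times O$. In the first, every other state containing $v_h$ is. $\square$

## Proof of Proposition 4

Fix an identified model and a true state $a$. We use two properties of comonotone couplings.

First, $\Lambda_s(W)$ is supported on a chain in the corresponding product order. The vectors $e(s')$ along a chain are linearly independent, since each element has a value that no earlier element has.

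Second, any distribution on such a chain equals $\Lambda_s$ of its marginals. Indeed, the events that a coordinate lies below a given level are nested on the chain, so the joint distribution function is the minimum of the marginal ones. Updating preserves the support. Therefore, *as long as the agent keeps using one $\Lambda_s$, she is an exact Bayesian on a fixed chain.*

**Lemma 5.** *Under $\Psi^*$, the truth is locally attracting. Moreover, for $L\ge1$, the time $\tau=\inf\{n:R(W_n)\ge L\}$ satisfies $\mathbb E_a\tau\le e^{CL}$ from every interior prior.*

*Proof.* There are finitely many chains. For $\mu$ on a chain, linear independence and identification give

$$\begin{aligned}2\sum_v\gamma_v^2\Delta_v&=\int\Big\|\sum_s\mu(s)(f_s-f_\mu)e(s)\Big\|_1dy\ \ge\ c\sum_s\mu(s)\|f_s-f_\mu\|_1\\&\ge\frac c2\sum_{s,s'}\mu(s)\mu(s')\|f_s-f_{s'}\|_1\ \ge\ c'\sum_v\gamma_v^2.\end{aligned}$$

By Lemma 3, $\mathbb E_\mu G(W')\le\rho^*G(W)$ for some $\rho^*<1$ and all such $\mu$. Local attraction follows as in (12).

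Let $Q$ be the law under which $y_{n+1}\sim f_{\mu_n}$. Since $R(W)<L$ implies $G(W)>e^{-L}$, we have $Q(\tau>N)\le De^L(\rho^*)^N$. This is at most $1/2$ for $N=\lceil CL\rceil$. Bounded likelihood ratios give $\Pr_a(\tau\le N)\ge\beta^{-N}/2$ from every starting point. Hence $\mathbb E_a\tau\le2N\beta^N$. $\square$

**Lemma 6.** *In cases (i)–(iii) of Proposition 4, $\sup_nZ(W_n)/(n+1)<\infty$ almost surely.*

*Proof.* Always $R(W_n)\le R(W_0)+n\log\beta$, which settles (i). In the binary case we must also bound the distance to the diagonals.

For a fixed signal, the update agrees at each interior point with one of finitely many maps. Each is Bayes' rule on the full-dimensional simplex spanned by a maximal chain. Its inverse is Lipschitz, with a constant independent of the signal. Taking a preimage under the update therefore multiplies Lebesgue measure by at most a constant $C\ge1$. Since $d\ge2$, the $\eta$-neighborhood of the diagonals has measure $O(\eta)$. For every fixed signal sequence, the priors for which $W_n$ is within $(2C)^{-n}$ of a diagonal thus have measure $O(2^{-n})$. Borel–Cantelli and Fubini prove (ii).

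In case (iii), each update multiplies $W$ by one of finitely many integer matrices and then normalizes. The entries of $W_n$ therefore have a common denominator at most $C^{n+1}$. A diagonal is defined by equalities between entries. So $W_n$ either lies on it or has distance at least $C^{-n-1}/2$ from it. $\square$

The next lemma says that three hypotheses are unlikely to be nearly tied at a late date.

**Lemma 7.** *Let $a,s,s'$ be distinct. Let $X_n$ be the sum of the first $n$ vectors $\big(\log(f_a/f_s),\log(f_a/f_{s'})\big)(y_j)$. For $r\ge1$, $N\ge1$ and $x\in\mathbb R^2$,*

$$\Pr\nolimits_a\big(\|x+X_n\|_\infty\le r\text{ for some }n\ge N\big)\le Cr^2N^{-1/3}.$$

*Proof.* By enlarging $C$, we may assume that $N$ is large and $N\ge r^6$. The increments do not lie on a line through the origin. Otherwise $f_{s'}/f_a=(f_s/f_a)^\alpha$ for some $\alpha$. The strictly convex function $\alpha\mapsto\mathbb E_a(f_s/f_a)^\alpha$ equals one only at $0$ and $1$, and both values contradict identification.

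We use the concentration inequality of Esseen (1968). If a random vector in $\mathbb R^p$ has characteristic function $\varphi$, then for each $\xi_0>0$ it gives any unit cube probability at most $C(p,\xi_0)\int_{|\xi|\le\xi_0}|\varphi(\xi)|\,d\xi$. For a sum of $n$ bounded i.i.d. vectors with nonsingular covariance, $|\varphi(\xi)|\le e^{-cn|\xi|^2}$ near zero, so this bound is $O(n^{-p/2})$.

Suppose first that the increments lie on a line missing the origin. A linear functional then equals one on every increment, so the event is possible for at most $Cr$ dates $n$. The first coordinate is not constant, so each date contributes at most $Cr/\sqrt N$.

Otherwise the covariance is nonsingular, and date $n$ contributes at most $Cr^2/n$. Let $K=\mathrm{KL}(f_a\|f_s)>0$. If some $n\ge N$ satisfies $|x_1+nK|\le n^{2/3}$, let $n_0$ be the first. There are at most $Cn_0^{2/3}$ such dates, and together they contribute at most $Cr^2n_0^{-1/3}$. At every other date, the first coordinate of $X_n$ must deviate from its mean by at least $n^{2/3}/2$. By Hoeffding's inequality, these dates contribute at most $\sum_{n\ge N}2e^{-cn^{1/3}}$. $\square$

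*Completion of the proof.* Let $k\to\infty$ through indices with $a^k=a$. Put

$$r=r_k,\qquad L=r^7,\qquad \tau=\inf\{n:R(W_n)\ge L\},\qquad n^*=\tau+\lceil L^2\rceil.$$

Call an event *likely* if its probability tends to one. For large $k$, we have $R(W_\tau)\le L+\log\beta$. By Lemma 5 and the growth of $r_k$, it is likely that $n^*\le\sqrt{r_{k+1}}$. By Lemma 6, it is therefore likely that

$$Z(W_n)<r_{k+1}\quad\text{for all }n\le n^*.\tag{14}$$

Define an auxiliary process $\hat W$ that starts at $\hat W_\tau=W_\tau$ and sees the same signals. It always follows the prescription that $\Psi^*$ uses on $\{r_k\le Z<r_{k+1}\}$, including the exception. Let $\sigma\ge\tau$ be its first date off the diagonal through $e(a)$. In case (i), set $\sigma=\tau$.

On that diagonal, all $W^i(a_i)$ equal some $p\in(0,1)$, and the rule uses $\Lambda_{a'}$, where $a'$ is $a$ with its first coordinate reversed. This coupling gives both $a'$ and $\overline{a'}$ probability $\min(p,1-p)$. The updated values of $W^1(a_1)$ and $W^2(a_2)$ consequently differ whenever $f_{a'}(y)\ne f_{\overline{a'}}(y)$. This has a fixed positive probability, so it is likely that $\sigma\le\tau+r$. We work on this event.

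From date $\sigma$ onward, $\nu_n=\Lambda_a(\hat W_n)$ is an exact Bayesian posterior with a fixed support containing $a$. In the binary case this support is not $\{a,\bar a\}$, so $\hat W$ never returns to the diagonal through $e(a)$.

We claim that it is likely that

$$Z(\hat W_n)\ge r\quad\text{for all }n\ge\tau.\tag{15}$$

Let $N=\lfloor L/(2\log\beta)\rfloor$. Until date $\sigma+N$, we have $R(\hat W_n)\ge L-(r+N)\log\beta\ge r$. For later dates, apply Lemma 7 with radius $2r$ to each pair of false states in the support. Since $r^2N^{-1/3}\to0$, it is likely that at each such date at most one $s\ne a$ has $|\log(\nu_n(a)/\nu_n(s))|\le2r$.

Consider such a date with $R(\hat W_n)<r$. Then $\nu_n(a)>e^{-r}$, so at most one state $s\ne a$ has $\nu_n(s)\ge e^{-2r}$. Every value has probability greater than $e^{-r}>|\Theta|e^{-2r}$. Such an $s$ must therefore exist, and every value must belong to $a$ or to $s$. This is possible only if all coordinates are binary and $s=\bar a$. In that case $\hat W_n$ has positive distance at most $|\Theta|e^{-2r}<e^{-r}$ from the diagonal through $e(a)$, so again $Z(\hat W_n)\ge r$. This proves (15).

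On (14) and (15), induction on $n$ gives $W_n=\hat W_n$ for $\tau\le n\le n^*$. For large $k$, we also have $\nu_\sigma(a)\ge e^{-R(\hat W_\sigma)}\ge e^{-2L}$. Let $\lambda=\max_{s\ne a}\int\sqrt{f_sf_a}\,dy<1$. Conditional on the history at $\sigma$,

$$\mathbb E_a\sqrt{\nu_{n^*}(s)/\nu_{n^*}(a)}\le e^L\lambda^{L^2-r}\longrightarrow0\quad\text{for every }s\ne a.$$

Hence $W_{n^*}\to e(a)$ in probability as $k\to\infty$. Since $n^*$ is a stopping time, the strong Markov property and Lemma 5 give $\Pr_a(W_n\to e(a))=1$. $\square$

## Proof of Corollary 2

Let $b$ be the vector of arm success probabilities, so that $\mathbb E_sy=\langle b,e(s)\rangle$. The only two states that can have equal means are $(1,0)$ and $(0,1)$. If their means differ, Lemma 1(b) applies.

Suppose that their means agree. The law of $y$ determines the unordered pair of success probabilities. Also $\{p_H,q_L\}=\{p_L,q_H\}$ only in the symmetric case. The two laws therefore differ, and some function $\chi$ has $\mathbb E_{(1,0)}\chi>\mathbb E_{(0,1)}\chi$. For small $\eta>0$, the statistic

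$$T(y)=yb+\eta\,\chi(y)\big(e(1,0)-e(0,1)\big)$$

satisfies the condition of Lemma 1. Proposition 1 gives the first assertion.

At symmetric parameters with truth $(0,1)$, the state $(1,0)$ has divergence zero and both of its neighbors have positive divergence. By continuity, it remains a local best fit at nearby parameters. Proposition 2(i) gives the second assertion. $\square$
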